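\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CPwL}{\mathrm{CPwL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\one}{\mathbf{1}}

\title{Exact ReLU realization of refinement iterates at width $d+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

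\begin{document}

\maketitle

\begin{abstract}
Let $(Vf)(x)=\sum_j c_jf(Ax-j)$ be a refinement operator on $\R^d$, $d\ge2$, with a finite mask and
an expanding integer matrix $A$, and let $g$ be a compactly supported continuous piecewise linear
seed. The iterates $V^ng$ are known to have exact ReLU realizations of depth $O(n)$, at a width that
grows with the mask and the seed. We show that width $d+2$ suffices for every mask and every seed,
with depth $O(n\log n)$ when the mask is algebraic and $O(n^{\tau+1})$ when it has transcendence
degree $\tau\ge1$. In the plane, this means four neurons per layer. Width $d$ is impossible, the depth
for algebraic masks is optimal in the worst case up to the logarithm, and a network of width $d+1$
that also returns its input can require exponential depth. For tensor-product B-spline masks the
logarithm can be removed. For arbitrary real masks we also obtain depth $O(n)$ at an explicit width
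that does not involve the seed.

The proof carries out the matrix cascade in exact integer arithmetic, inside two of the input
coordinates, by invertible piecewise linear shears. The errors made between lattice cells cancel in
the difference of two runs of this computation.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Refinement operators generate wavelets and subdivision surfaces. Their iterates also test the
expressive power of deep networks, since they can have exponentially many affine pieces and yet have
a short recursive description. We consider
\begin{equation}\label{eq:V}
(Vf)(x)=\sum_{j\in\Z^d}c_j\,f(Ax-j),\qquad x\in\R^d,
\end{equation}
where the real mask $(c_j)$ has finite support and $A\in\Z^{d\times d}$ is expanding, that is, all
its eigenvalues have modulus greater than one. The seed $g$ is compactly supported and continuous
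piecewise linear ($\CPwL$).

For $d=1$ and $A=2$, Daubechies et al.\ \cite{refinable} proved that $V^ng$ is the output of a ReLU
network of depth $O(n)$ whose width does not depend on $n$. Gantumur \cite[Theorem~1.1]{tensor} proved
this for $d=2$ and $A=2I$, assuming a preserved support window and using the loop controller of
\cite{loop}. Li and Wang \cite{LiWang} treated nonstationary matrix masks on the line. The most
general result is that of Gantumur and Bolorkhuu \cite{atlas}, reproved by periodization in
\cite{period}. It covers all dimensions and expanding lattice dilations, with stage-dependent masks
and forcing terms.

These constructions store the state vector of the matrix cascade, with at least one neuron for each
entry. Their width therefore grows with the support of the mask, and the stated bounds also depend
on the seed. We ask whether the width can be made independent of both while the depth stays close to
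linear.

The general results on narrow networks in \cite{Hanin,nnapprox,VYS} do not give this. Every $\CPwL$
function on a cube has an exact realization of width $d+2$ (see \cite{nnapprox}, and \cite{Hanin} for
width $d+3$), but for $V^ng$ the resulting depth bound is exponential in $n$. Vardi, Yehudai and Shamir
\cite{VYS} narrow an arbitrary network to width $\max\{d+2,10\}$ by packing each layer into the digits
of one number. Their simulation squares the depth, is approximate, and fails on a set of small
measure. Here we need equality at every point of $\R^d$, including the points where digit extraction
breaks down.

\subsection{Main theorem}

Let $\Ups_{W,L}(\ReLU;d,p)$ be the class of maps $\R^d\to\R^p$ computed by fully connected ReLU
networks with at most $L$ hidden layers, at most $W$ neurons in each, and an affine output layer.
There are no skip connections. The \emph{transcendence degree} of a mask is that of the field
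$\Q(c_j:j\in\Z^d)$ over $\Q$. It is at most the number of nonzero coefficients, and it is zero exactly
when the mask is algebraic, as for box splines and Daubechies wavelets. By a \emph{B-spline mask} we
mean that $A=2I$ and
\begin{equation}\label{eq:bspline}
\sum_jc_jz^j=\gamma\prod_{i=1}^d(1+z_i)^{r_i},\qquad \gamma\ne0,\quad r_1,\dots,r_d\ge1.
\end{equation}

\begin{theorem}[Width $d+2$]\label{thm:main}
Let $d\ge2$, let $V$ be given by \eqref{eq:V} with a mask of transcendence degree $\tau$, and let
$g:\R^d\to\R$ be compactly supported and $\CPwL$. There is a constant $C$, depending only on $V$ and
$g$, such that for all $n\ge1$,
\[
V^ng\in\Ups_{d+2,\,L(n)}(\ReLU;d,1),\qquad
L(n)=
\begin{cases}
Cn\log(2n),&\tau=0,\\
Cn^{\tau+1},&\tau\ge1.
\end{cases}
\]
For B-spline masks one can take $L(n)=Cn$. In each case, the map $x\mapsto(x,V^ng(x))$ is realized on
any prescribed compact set with the same bounds on width and depth.
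\end{theorem}

There is no support-window hypothesis, and the vertices and values of $g$ are arbitrary real numbers.
The same method also gives an explicit width at linear depth.

\begin{theorem}[Linear depth]\label{thm:linear}
Let $V$ and $g$ be as in Theorem~\ref{thm:main}, and let $N$ be the cascade dimension defined in
\S\ref{ss:cascade}, which depends only on $A$ and the mask support. There is a constant $C$, depending
only on $A$, the mask support and $g$, such that
\[
V^ng\in\Ups_{N+2d+2,\,Cn}(\ReLU;d,1),\qquad n\ge1.
\]
If $d=2$, $A=2I$, and $V$ preserves the support window $[0,L_1]\times[0,L_2]$ with integers
$L_1,L_2\ge1$, then width $L_1L_2+6$ suffices.
\end{theorem}

Thus the unspecified, seed-dependent width in \cite[Theorem~1.1]{tensor} can be replaced by
$L_1L_2+6$ with no loss in the order of the depth. For algebraic masks it can be replaced by $4$ at
the cost of a logarithm. The next proposition limits the room for further improvement. Its first two
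parts are standard; compare \cite{HS,Johnson} and \cite{LiWang,atlas}, respectively.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $d\ge2$. In \textup{(ii)} and \textup{(iii)}, let the mask be a B-spline mask and let
$g(x)=\ReLU(\frac18-\|x\|_\infty)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No class $\Ups_{d,L}(\ReLU;d,1)$ contains a nonzero compactly supported function.
\item If $V^ng\in\Ups_{W,L}(\ReLU;d,1)$, then $L\ge n/\log_2(W+1)$.
\item If a member of $\Ups_{d+1,L}(\ReLU;d,d+1)$ equals $(x,V^ng(x))$ on $[-1,1]^d$, then
$L\ge(2^n-1)/(d+1)$.
\end{enumerate}
\end{proposition}

For the parametrized surface $(x,V^ng(x))$, then, $d+2$ is exactly the least width at which
polynomial depth is always possible.

\subsection{Proof idea and scope}

After an affine change of variables and a finite decomposition of the seed, we have to realize
$\sum_ka(k)h(\xi-k)$, where $h$ is supported in a small cube $B$. We first compute a function $F$ whose
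slope in the direction $e_2$ equals $a(k)$ on each cell $k+B$. Nothing is required of $F$ between the
cells, so it can be computed by discrete arithmetic. We then realize the homeomorphism
$\psi(\xi)=\xi+\varepsilon\sum_kh(\xi-k)\,e_2$ exactly and use the identity
\begin{equation}\label{eq:difference}
\sum_ka(k)\,h(\xi-k)=\frac{F(\psi(\xi))-F(\xi)}{\varepsilon}.
\end{equation}
The uncontrolled values of $F$ cancel because $\psi$ fixes every point outside the cells. Both
computations are invertible, so they can overwrite the input coordinates and restore them afterwards.
Two coordinates suffice to multiply $b$-digit integers in $O(b)$ layers, however much other data they
hold. For an algebraic mask, a balanced product of the $n$ cascade matrices then costs $O(n\log n)$
layers.

Several ingredients are borrowed. The reduction to small atoms and the use of the matrix cascade
follow \cite{refinable,tensor}. Running minima in a single neuron appear in \cite{Hanin,HS}, and digit
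extraction by networks goes back to \cite{BMM}. Storing discrete data in the digits of real coordinates
is the basis of \cite{KCG,VYS}. Undoing a computation after recording its result is Bennett's device
\cite{Bennett}, and cancelling unwanted terms between two runs is in the spirit of Ben-Or and Cleve
\cite{BC}. Product trees and Kronecker substitution are classical \cite{GG}. Our contributions are the
exact cell controller, the readout \eqref{eq:difference}, and the linear-cost arithmetic by shears.

We do not remove the logarithm for general algebraic masks, and we do not decide whether width $d+1$
allows polynomial depth for scalar output. Our networks use very large weights and exact real
arithmetic. Unlike \cite{atlas}, we give no uniform bound on the weights and do not treat forcing terms.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} describes narrow networks as programs and recalls the cascade.
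Section~\ref{sec:controller} constructs the cell controller and the difference readout.
Section~\ref{sec:recursive} computes $F$. Section~\ref{sec:seeds} passes to general seeds and proves
the three statements above. Section~\ref{sec:conclusions} lists the remaining questions.

\section{Preliminaries and notation}\label{sec:prelim}

Throughout, $d\ge2$. Digits are binary unless another base is named, floors of vectors are taken
coordinatewise, and $\CPwL$ functions have finitely many pieces.

\subsection{Narrow networks and programs}

A \emph{cap of order $r$} on $\R^D$ is a function $h=\ReLU(\min\{\ell_1,\dots,\ell_r\})$ with affine
$\ell_i$. A \emph{move} is a map $z\mapsto z+h(z)v$, where $h$ is a cap and $v\in\R^D$. A
\emph{program} is a finite composition of moves and affine maps $\R^D\to\R^D$. Its \emph{length} is
the sum of the orders of its caps.

\begin{lemma}[Realization of programs]\label{lem:program}
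On every compact subset of $\R^D$, a program of length $L\ge1$ agrees with a member of
$\Ups_{D+1,L}(\ReLU;D,D)$.
\end{lemma}

\begin{proof}
All intermediate states are bounded. After a large constant is added to each coordinate, $D$ neurons
therefore carry the state through a layer without change. For a move, put $\mu_1=\ell_1$ and
\[
\mu_i=\min\{\mu_{i-1},\ell_i\}=\ell_i-\ReLU(\ell_i-\mu_{i-1}),\qquad 2\le i\le r.
\]
The remaining neuron evaluates these $r-1$ ReLUs and then $\ReLU(\mu_r)$, one per layer. At each
point, the current $\mu_i$ is an affine function of the current layer. The update of $z$ and the affine
maps of the program are absorbed into the weights.
\end{proof}

A \emph{shear} is a move that changes one coordinate, by an amount that does not depend on that
coordinate. It is a bijection of $\R^D$, whose inverse is obtained by replacing $v$ with $-v$. We often
use the caps
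\[
\sigma(t)=\ReLU\bigl(\min\{1,\,4t+\tfrac12\}\bigr),\qquad
\kappa(t)=\ReLU\bigl(\min\{1,\,2-8t,\,2+8t\}\bigr).
\]
Both take values in $[0,1]$. The step $\sigma$ equals $0$ for $t\le-\frac18$ and $1$ for
$t\ge\frac18$. The bump $\kappa$ equals $1$ exactly when $|t|\le\frac18$, and is positive exactly when
$|t|<\frac14$.

Our states consist of a point $\xi\in\R^d$, an accumulator $y\in\R$, and $e\ge0$ auxiliary
coordinates. A program \emph{adds} the function $f$ on a set $X\subset\R^{d+1}$ if it maps
\[
(\xi,y,0)\longmapsto(\xi,\,y+f(\xi),\,0)\qquad\text{for all }(\xi,y)\in X.
\]
For Theorem~\ref{thm:main} we will have $e=0$.

\subsection{Transition matrices and the cascade identity}\label{ss:cascade}

Define $a_0(k)=\one_{k=0}$ and $a_{n+1}(k)=\sum_la_n(l)\,c_{k-Al}$ for $k\in\Z^d$. Since
$V^{n+1}g=V^n(Vg)$, induction gives
\[
V^ng(x)=\sum_{k\in\Z^d}a_n(k)\,g(A^nx-k).
\]

Let $\cD\subset\Z^d$ be finite. A finite set $\Omega\subset\Z^d$ containing $0$ is a \emph{window for
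$\cD$} if
\[
\omega\in\Omega,\quad q\in\cD,\quad \omega'\in\Z^d,\quad c_{q+A\omega'-\omega}\ne0
\quad\Longrightarrow\quad\omega'\in\Omega.
\]
Windows exist. Indeed, $\omega'=A^{-1}(\omega+j-q)$ for some $j$ in the mask support, so we may take
the lattice points of a large ball in a norm for which $A^{-1}$ is a strict contraction. The
transition matrices are
\[
(T_q)_{\omega',\omega}=c_{q+A\omega'-\omega},\qquad \omega',\omega\in\Omega,\quad q\in\cD.
\]
For $l\in\Z^d$, let $b_l=(\one_{l=\omega})_{\omega\in\Omega}$. This vector is zero if $l\notin\Omega$.

\begin{lemma}[Cascade identity]\label{lem:cascade}
Let $l_0,\dots,l_n\in\Z^d$ satisfy $q_t:=l_t-Al_{t-1}\in\cD$ for $1\le t\le n$. Then
\[
a_n(l_n)=b_{l_0}^\top T_{q_1}\cdots T_{q_n}b_0.
\]
\end{lemma}

\begin{proof}
For $\omega\in\Omega$, substitute $l=l_{t-1}-\omega'$ in the recursion to obtain
\[
a_t(l_t-\omega)=\sum_{\omega'}a_{t-1}(l_{t-1}-\omega')\,c_{q_t+A\omega'-\omega}.
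\]
Only $\omega'\in\Omega$ contribute. Hence the row vector $(a_t(l_t-\omega))_{\omega\in\Omega}$ is
obtained from its predecessor by right multiplication with $T_{q_t}$. For $t=0$ it is $b_{l_0}^\top$.
\end{proof}

The \emph{cascade dimension} $N$ is the least size of a window for
$\cD_0=\{\lfloor A\zeta\rfloor:\zeta\in[0,1)^d\}$.

Every point of $\supp a_n$ has the form $\sum_{t=0}^{n-1}A^tj_t$ with each $j_t$ in the mask support.
We can therefore fix an integer $C_A\ge1$ such that, with $m=C_An$, all these points satisfy
$\|k\|_\infty<2^{m-1}$. Put $K_m=\{0,\dots,2^m-1\}^d$ and $k^\circ=2^{m-1}(1,\dots,1)$. Then
\begin{equation}\label{eq:expansion}
V^ng(x)=\sum_{k\in K_m}\tilde a_n(k)\,g(\xi-k),\qquad
\xi=A^nx+k^\circ,\quad \tilde a_n(k)=a_n(k-k^\circ).
\end{equation}

\subsection{Special atoms and potentials}

Let $B=[-\frac18,\frac18]^d$. The sets $k+B$, $k\in K_m$, are called \emph{cells}. In this paper, a
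\emph{special atom} is a cap on $\R^d$ that vanishes outside $B$.

\begin{definition}[Potential]\label{def:potential}
An array $a:K_m\to\R$ has a \emph{potential of size $(e,L)$} if there is a function $F:\R^d\to\R$
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $k\in K_m$, the function $F(\xi)-a(k)\xi_2$ is constant on $k+B$.
\item Some program of length at most $L$, with $e$ auxiliary coordinates, adds $F$ on all of
$\R^{d+1}$.
\end{enumerate}
\end{definition}

Such an $F$ is continuous. By rescaling $y$ before and after the program, we can add any constant
multiple of $F$ with the same length.

\section{Exact cell controller and difference readout}\label{sec:controller}

This section turns a potential into an exact realization of $\sum_ka(k)h(\xi-k)$. It does not use the
refinement structure.

\subsection{Stacking the cells}

The controller moves every cell to $B$ and records its address in $y$. It must also keep all other
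points away from $B$. To do this, it ejects in another coordinate direction any point that has an
ambiguous digit.

\begin{proposition}[Exact cell controller]\label{prop:controller}
Let $m\ge1$ and $R\ge2^m$. There is a composition $\Phi$ of shears of $\R^{d+1}$, of length $7dm$,
such that the following hold whenever $\|\xi\|_\infty\le R$ and $|y|\le\frac18$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\xi\in k+B$ with $k\in K_m$, then $\Phi(\xi,y)=(\xi-k,\,y+\pi(k))$, where $\pi(k)$ depends
only on $k$.
\item If $\xi$ lies in no cell, then $\Phi(\xi,y)\notin B\times\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Lambda=R+2^m+1$ and read $\xi_{d+1}$ as $\xi_1$. The program has rounds $i=1,\dots,d$. Each round
has steps $r=m-1,\dots,0$, and we number all steps consecutively by $t=1,\dots,dm$. One step consists of
the three shears
\begin{align}
\xi_{i+1}&\leftarrow\xi_{i+1}+\Lambda\,\kappa(\xi_i-2^r+\tfrac12),\label{eq:eject}\\
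y&\leftarrow y+2^{t-1}\sigma(\xi_i-2^r+\tfrac12),\label{eq:record}\\
\xi_i&\leftarrow\xi_i-2^r\sigma(y-2^{t-1}+\tfrac12).\label{eq:erase}
\end{align}
Since $0\le\sigma\le1$, before step $t$ we always have $-\frac18\le y\le2^{t-1}-1+\frac18$. It follows
that if the value of $\sigma$ in \eqref{eq:record} is $0$ or $1$, then the value in \eqref{eq:erase} is
the same. Call such a step \emph{clean}. A step is clean whenever the bump in \eqref{eq:eject} is
smaller than $1$.

Suppose that $\xi\in k+B$. By induction, before step $r$ of round $i$, the coordinate $\xi_i$ is within
$\frac18$ of $k_i\bmod 2^{r+1}$. The argument in \eqref{eq:eject} and \eqref{eq:record} thus has modulus
at least $\frac38$. The bump vanishes, and the step records and removes the digit of $k_i$ of weight
$2^r$. This proves (i).

Now suppose that $\xi$ lies in no cell. There are three cases.

\smallskip
\noindent\emph{Case 1: all bumps vanish.} Every step is clean, so $\xi$ is replaced by $\xi-k$ for
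some $k\in K_m$. This point is not in $B$.

\smallskip
\noindent\emph{Case 2: some bump equals $1$.} Some coordinate is then increased by $\Lambda$. Over the
whole program it is decreased by less than $2^m$, so its final value exceeds $1$.

\smallskip
\noindent\emph{Case 3: some bump is positive, but none equals $1$.} Every step is clean. Let $i$ be
the last round with a positive bump. During that round $\xi_i$ changes only by integers, and at one
moment its distance from $\Z+\frac12$ is less than $\frac14$. Hence it ends the round at distance more
than $\frac14$ from $\Z$. Later rounds leave it unchanged, since their bumps vanish.

\smallskip
In each case the final point lies outside $B\times\R$.
\end{proof}

\subsection{Displacing all cells at once}

Let $h=\ReLU(\min_{i\le r}\ell_i)$ be a special atom. Fix $\varepsilon>0$ with
$\varepsilon|\partial_2\ell_i|<1$ for all $i$, and put
\[
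\psi_0(\xi)=\xi+\varepsilon h(\xi)e_2,\qquad
\psi(\xi)=\xi+\varepsilon\sum_{k\in K_m}h(\xi-k)\,e_2 .
\]
On each line parallel to $e_2$, the map $\psi_0$ is continuous, strictly increasing, and equal to the
identity outside $B$. So $\psi_0$ is a bijection of $\R^d$ that maps $B$ onto itself. Consequently
$\psi$ maps each cell onto itself and fixes all other points.

\begin{lemma}[Simultaneous displacement]\label{lem:displace}
For every $R\ge2^m$ and $Y>0$ there is a bijection $\Psi$ of $\R^{d+1}$ such that $\Psi$ and
$\Psi^{-1}$ are programs of length $14dm+r$, and
\[
\Psi(\xi,y)=(\psi(\xi),y)\qquad\text{for }\|\xi\|_\infty\le R,\ |y|\le Y.
\]
\end{lemma}

\begin{proof}
The map $\psi_0$ is a move of order $r$, and we claim that its inverse is one too. For
$\eta=\psi_0(\xi)$ we have
\[
\frac{\ell_i(\eta)}{1+\varepsilon\partial_2\ell_i}
=h(\xi)+\frac{\ell_i(\xi)-h(\xi)}{1+\varepsilon\partial_2\ell_i}.
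\]
The minimum over $i$ equals $h(\xi)$ if $h(\xi)>0$, and is nonpositive otherwise. So the cap
$\tilde h=\ReLU\bigl(\min_i\ell_i/(1+\varepsilon\partial_2\ell_i)\bigr)$ satisfies
$\tilde h(\eta)=h(\xi)$, and $\psi_0^{-1}(\eta)=\eta-\varepsilon\tilde h(\eta)e_2$.

After rescaling $y$ we may assume $Y=\frac18$. Set $\Psi=\Phi^{-1}\circ(\psi_0\times\id)\circ\Phi$.
Both $\Psi$ and $\Psi^{-1}$ have the stated length. If $\xi$ lies in no cell, then $\psi_0\times\id$
fixes $\Phi(\xi,y)$ by Proposition~\ref{prop:controller}(ii), so $\Psi$ fixes $(\xi,y)$. If
$\xi\in k+B$, then part (i), applied at $\xi$ and at $\psi(\xi)$, gives
\[
(\psi_0\times\id)(\Phi(\xi,y))=(\psi(\xi)-k,\,y+\pi(k))=\Phi(\psi(\xi),y).\qedhere
\]
\end{proof}

\subsection{The difference readout}

\begin{theorem}[Special-atom readout]\label{thm:readout}
Let $a:K_m\to\R$ have a potential of size $(e,L)$, and let $h$ be a special atom of order $r$. On every
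compact set $X\subset\R^{d+1}$, the function $f(\xi)=\sum_{k\in K_m}a(k)h(\xi-k)$ is added by a program
with $e$ auxiliary coordinates and length at most $2L+28dm+2r$.
\end{theorem}

\begin{proof}
Let $F$ be the potential. If $\xi\in k+B$, then $\psi(\xi)\in k+B$, and hence
$F(\psi(\xi))-F(\xi)=\varepsilon a(k)h(\xi-k)=\varepsilon f(\xi)$. Outside the cells,
$\psi(\xi)=\xi$ and $f(\xi)=0$. Thus \eqref{eq:difference} holds on all of $\R^d$.

Choose $R\ge2^m$ bounding $\|\xi\|_\infty$ on $X$, and $Y>0$ bounding both $|y-F(\xi)/\varepsilon|$ and
$|y+f(\xi)|$ on $X$. Take $\Psi$ from Lemma~\ref{lem:displace}, acting trivially on the auxiliary
coordinates. Add $-F/\varepsilon$, apply $\Psi$, add $F/\varepsilon$, and apply $\Psi^{-1}$. For
$(\xi,y)\in X$ the successive states are
\[
\bigl(\xi,\,y-F(\xi)/\varepsilon\bigr),\quad
\bigl(\psi(\xi),\,y-F(\xi)/\varepsilon\bigr),\quad
\bigl(\psi(\xi),\,y+f(\xi)\bigr),\quad
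\bigl(\xi,\,y+f(\xi)\bigr).\qedhere
\]
\end{proof}

\section{Recursive realization of the coefficients}\label{sec:recursive}

We now construct potentials for the arrays $\tilde a_n$. We introduce a model of exact arithmetic,
simulate it by shears at linear cost, and evaluate the cascade in that model. The last subsection
gives the wider construction needed for Theorem~\ref{thm:linear}.

\subsection{Digit schemes}

\begin{definition}[Digit scheme]\label{def:scheme}
A \emph{digit scheme} on $K_m$ is a list of functions
\[
z_j:K_m\to\{0,\dots,2^{m_j}-1\},\qquad m_j\ge1,\quad j=1,\dots,J,
\]
called its \emph{entries}, such that each $z_j(k)$ is an affine combination of the digits of $k$, the
digits of $z_1(k),\dots,z_{j-1}(k)$, and the squares $z_1(k)^2,\dots,z_{j-1}(k)^2$. Its \emph{cost} is
$S=dm+\sum_jm_j$. A function on $K_m$ is \emph{available} if it is an affine combination of the digits
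of $k$ and of the entries. In all these combinations the coefficients are arbitrary real numbers
independent of $k$.
\end{definition}

The cost counts only the digits of the entries. In particular, an affine combination of available
functions is available at no cost, however many terms it has.

\begin{lemma}[Arithmetic]\label{lem:arith}
Let $b\ge1$, and let $z,z'$ be available integer-valued functions of modulus less than $2^b$. By
appending entries, one can make the following available.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The functions $\one_{z\ge0}$, $\one_{z=0}$ and $\lfloor z/2^p\rfloor$, $0\le p\le b$, at cost
$O(b)$.
\item The product $zz'$, at cost $O(b)$.
\item The coefficients of $PP'$, at cost $O(b(2D+1)^\tau)$. Here $P,P'\in\Z[X_1,\dots,X_\tau]$ depend
on $k$ and have available coefficients, degree at most $D$ in each variable, and coefficient
$\ell^1$-norm less than $2^b$.
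\end{enumerate}
\end{lemma}

\begin{proof}
(i) Append $z+2^b$, with $b+1$ digits. Its top digit is $\one_{z\ge0}$, and $\lfloor z/2^p\rfloor$ is
affine in its digits. Do the same for $-z$ and use $\one_{z=0}=\one_{z\ge0}+\one_{-z\ge0}-1$.

(ii) Append $u=z+2^b$, $u'=z'+2^b$, $u+u'$, and $uu'=\frac12\bigl((u+u')^2-u^2-u'^2\bigr)$. Then
$zz'=uu'-2^b(u+u')+4^b$.

(iii) Put $E=2D+1$ and $M=2^{2b+1}$, and substitute $X_i=M^{E^{i-1}}$. The monomials of degree at most
$2D$ in each variable become the distinct powers $M^s$, $0\le s<E^\tau$. The values of $P$ and $P'$ are
available integers of modulus less than $M^{E^\tau}$. Multiply them by (ii), add
$4^b\sum_{s<E^\tau}M^s$, and append the result. Every coefficient of $PP'$ has modulus less than
$4^b=M/2$. The base-$M$ digits of the new entry are therefore these coefficients increased by $4^b$,
and each of them is linear in the binary digits.
\end{proof}

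\subsection{Digit transfer and the squaring gadget}

Let $u,v$ be two different coordinates of the state, each rescaled by a positive constant. The
\emph{transfer of $b$ digits from $u$ to $v$} consists of steps $t=1,\dots,b$, where step $t$ is the
pair of shears
\begin{equation}\label{eq:transfer}
v\leftarrow v+2^{t-1}\sigma(u-2^{b-t}+\tfrac12),\qquad
u\leftarrow u-2^{b-t}\sigma(v-2^{t-1}+\tfrac12),
\end{equation}
in this order. For a $b$-digit integer $z=\sum_{t=1}^b\beta_t2^{b-t}$, put
$s_t=\sum_{i\le t}\beta_i2^{i-1}$. Then $z^*:=s_b$ is $z$ with its digits reversed, and $z^{**}=z$.

\begin{lemma}[One transfer step]\label{lem:transfer}
Suppose that before step $t$,
\[
\Bigl|u-\sum_{i\ge t}\beta_i2^{b-i}\Bigr|\le\tfrac14,\qquad v=s_{t-1}+v_0,\qquad|v_0|\le\tfrac14.
\]
Then step $t$ subtracts $\beta_t2^{b-t}$ from $u$ and produces $v=s_t+v_0$. At this new value of $v$,
the functions
\begin{gather*}
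\chi_t(v)=\sigma(v-2^{t-1}+\tfrac12),\qquad R_t(v)=\ReLU(v-2^{t-1}+\tfrac12),\\
U_t(v)=2^tR_t(v)+(4^{t-1}-2^{t-1})\chi_t(v)
\end{gather*}
take the values
\begin{equation}\label{eq:gadget}
\chi_t=\beta_t,\qquad R_t=\beta_t(s_{t-1}+\tfrac12+v_0),\qquad
U_t=s_t^2-s_{t-1}^2+2^t\beta_tv_0.
\end{equation}
\end{lemma}

\begin{proof}
The first argument of $\sigma$ in \eqref{eq:transfer} is at least $\frac14$ if $\beta_t=1$ and at most
$-\frac14$ if $\beta_t=0$. So $v$ becomes $s_t+v_0$. Since $0\le s_{t-1}\le2^{t-1}-1$, the same
alternative holds for the second argument. This gives the change in $u$ and the first two identities.
The third follows from $s_t^2-s_{t-1}^2=\beta_t(2^ts_{t-1}+4^{t-1})$.
\end{proof}

In particular, a complete transfer maps $(z+u_0,v_0)$ to $(u_0,z^*+v_0)$ whenever
$|u_0|,|v_0|\le\frac14$.

\subsection{From digit schemes to potentials}

In the next proof, $\xi_1$ holds a partial sum for every future entry, each at its own scale, with the
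next entry on top. The digits of that entry are transferred to $\xi_2$. As each digit arrives, its
contribution is added to all the partial sums at once.

\begin{theorem}[Simulation by shears]\label{thm:simulation}
If $a:K_m\to\R$ is available in a digit scheme of cost $S$, then $a$ has a potential of size $(0,CS)$,
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
\emph{Step 1: normal form.} After each entry $z_j$, insert its reversal $z_j^*$, which is linear in
the digits of $z_j$. Every square used by the scheme is now the square of the reversal of an earlier
entry. Put $M=m+3$ and prepend
\[
z_0=k_1+\sum_{i=2}^d2^{(i-1)M}k_i^*,\qquad m_0=dM,
\]
where $k_i^*$ is the $m$-digit reversal of $k_i$. The digits of $z_0$ include all digits of $k$.
Renumber the entries as $z_0,\dots,z_J$. Then $\sum_jm_j\le4S$.

Let $\beta_{j,t}$ and $s_{j,t}$ be the digits and partial reversals of $z_j$. Since
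$(z_j^*)^2=\sum_t(s_{j,t}^2-s_{j,t-1}^2)$, there are constants such that, for $1\le l\le J$,
\[
z_l=\gamma_l+\sum_{j<l}\sum_{t=1}^{m_j}D_{l,j,t},\qquad
D_{l,j,t}=\alpha_{l,j,t}\,\beta_{j,t}+\alpha_{l,j}\,(s_{j,t}^2-s_{j,t-1}^2),
\]
and such that $a=w+\sum_{j,t}w_{j,t}\beta_{j,t}$.

\smallskip
\noindent\emph{Step 2: scales.} Let $G$ bound $|\gamma_l|+\sum_{j<l}\sum_t|D_{l,j,t}(k)|$ for all $l$
and all $k\in K_m$. Choose $\lambda_J,\dots,\lambda_0$, in this order, with
\begin{equation}\label{eq:lambda}
\lambda_j\ge4\Bigl(1+G\sum_{l>j}\lambda_l\Bigr).
\end{equation}
Then choose $\mu_0,\dots,\mu_J>0$, in this order, so large that the numbers
$\delta_j=\mu_j^{-1}\bigl(1+\sum_{i<j}\mu_i2^{m_i}\bigr)$ satisfy
\begin{equation}\label{eq:mu}
\delta_j\le\frac14,\qquad
2^{m_j+1}\delta_j\sum_{l>j}\lambda_l|\alpha_{l,j}|\le\frac1{2(J+1)}.
\end{equation}

\smallskip
\noindent\emph{Step 3: loading.} We follow an input $\xi=k+\rho$ with $k\in K_m$ and $\rho\in B$. For
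$i=2,\dots,d$, transfer $m$ digits from $\xi_i$ to $2^{-(i-1)M}\xi_1$. Just before this transfer
$|\xi_1|<2^{(i-2)M+m}$, so the target has modulus less than $\frac18$ and Lemma~\ref{lem:transfer}
applies. We arrive at $(\xi_1,\xi_2)=(z_0+\rho_1,\rho_2)$. Next transfer $m_0$ digits from $\xi_1$ to
$\xi_2$, and then from $\xi_2$ to $\xi_1/\lambda_0$. This gives
$(\xi_1,\xi_2)=(\lambda_0z_0+\rho_1,\rho_2)$. Finally, add the constant $\sum_{l\ge1}\lambda_l\gamma_l$
to $\xi_1$.

\smallskip
\noindent\emph{Step 4: the main loop.} For $j=0,\dots,J$, transfer $m_j$ digits from
$u=\xi_1/\lambda_j$ to $v=\xi_2/\mu_j$. After step $t$ of this transfer, insert
\begin{align}
\xi_1&\leftarrow\xi_1+\sum_{l>j}\lambda_l\bigl(\alpha_{l,j,t}\,\chi_t(v)+\alpha_{l,j}\,U_t(v)\bigr),
\label{eq:deposit}\\
y&\leftarrow y+w_{j,t}\,\mu_jR_t(v).\label{eq:output}
\end{align}
The sum in \eqref{eq:deposit} is a linear combination of just the two caps $\chi_t(v)$ and $R_t(v)$.
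So these two instructions amount to three shears.

Order the pairs $(j,t)$ lexicographically. We claim that before step $(j,t)$,
\begin{align}
\xi_1&=\lambda_j\sum_{i\ge t}\beta_{j,i}2^{m_j-i}
+\sum_{l>j}\lambda_l\Bigl(\gamma_l+\sum_{(j',t')<(j,t)}D_{l,j',t'}\Bigr)+E,\qquad|E|\le1,
\label{eq:inv1}\\
\xi_2&=\rho_2+\sum_{i<j}\mu_iz_i^*+\mu_js_{j,t-1}.\label{eq:inv2}
\end{align}
This holds at $(0,1)$ with $E=\rho_1$. Suppose that it holds up to $(j,t)$. By \eqref{eq:lambda} and
\eqref{eq:mu}, the hypotheses of Lemma~\ref{lem:transfer} are satisfied with
\[
v_0=\mu_j^{-1}\Bigl(\rho_2+\sum_{i<j}\mu_iz_i^*\Bigr),\qquad|v_0|\le\delta_j .
\]
The transfer step therefore moves the digit $\beta_{j,t}$ correctly. By \eqref{eq:gadget}, instruction
\eqref{eq:deposit} adds $\sum_{l>j}\lambda_lD_{l,j,t}$, up to an error of modulus at most
$2^t\delta_j\sum_{l>j}\lambda_l|\alpha_{l,j}|$. By \eqref{eq:mu}, these bounds sum to at most $\frac12$
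over all pairs $(j,t)$, so $|E|\le\frac18+\frac12$ persists. After step $(j,m_j)$ with $j<J$, the first
sum in \eqref{eq:inv1} is empty and the bracket with $l=j+1$ equals $z_{j+1}$. Thus the claim also
passes from $(j,m_j)$ to $(j+1,1)$.

\smallskip
\noindent\emph{Step 5: readout and reversal.} By \eqref{eq:gadget} and the formula for $v_0$,
instruction \eqref{eq:output} adds $w_{j,t}\beta_{j,t}\rho_2$ plus a quantity that depends only on $k$.
The error $E$ does not enter, because \eqref{eq:inv2} is exact. Precede the whole program by the affine
map $y\leftarrow y+w\xi_2$. The total amount added to $y$ is then $a(k)\rho_2$ plus a quantity that
depends only on $k$.

Every instruction that changes $\xi$ is a shear or a translation and does not read $y$. Append the
inverses of these instructions in reverse order. This restores $\xi$ for \emph{every} input in $\R^d$,
whether or not it lies in a cell. The increments of $y$ do not depend on $y$ either. Hence the program
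adds some function $F(\xi)$ on all of $\R^{d+1}$, and we have shown that $F(\xi)-a(k)\xi_2$ is constant
on each cell. The length is $O(\sum_jm_j)=O(S)$.
\end{proof}

\subsection{The cascade as a digit scheme}

\begin{proposition}[Cost of the cascade]\label{prop:cost}
The array $\tilde a_n$ in \eqref{eq:expansion} is available in a digit scheme of cost $O(n\log(2n))$ if
$\tau=0$, and of cost $O(n^{\tau+1})$ if $\tau\ge1$. For B-spline masks, cost $O(n)$ suffices. The
constants depend only on $V$.
\end{proposition}

\begin{proof}
\emph{Step 1: digits in base $A$.} Write $k-k^\circ=\sum_{i=0}^{dm}\beta_iw_i$, where $\beta_0=1$, the
other $\beta_i$ are the digits of $k$, and the $w_i\in\Z^d$ are constants. Let $Q$ be the least power of
two with $Q>dm+1$. Define
\[
l_t=\Bigl\lfloor Q^{-1}\sum_i\beta_i\lfloor QA^{t-n}w_i\rfloor\Bigr\rfloor,\qquad0\le t\le n.
\]
Then $l_n=k-k^\circ$ and $A^{t-n}(k-k^\circ)-l_t\in[0,2)^d$. Therefore
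\[
q_t=l_t-Al_{t-1}\in\cD:=\Z^d\cap\bigl(A[0,2)^d-[0,2)^d\bigr).
\]
The finite set $\cD$ depends only on $A$. Fix a window $\Omega$ for it.

To compute $l_t$, write $\lfloor QA^{t-n}w_i\rfloor=Qu_{t,i}+v_{t,i}$ with $u_{t,i}\in\Z^d$ and
$v_{t,i}\in\{0,\dots,Q-1\}^d$. Then
\[
l_t=\sum_i\beta_iu_{t,i}+\Bigl\lfloor Q^{-1}\sum_i\beta_iv_{t,i}\Bigr\rfloor .
\]
Both sums are available, and the second lies in $[0,Q^2)^d$. By Lemma~\ref{lem:arith}(i), each $l_t$
becomes available at cost $O(\log Q)=O(\log(2n))$. The $q_t$ are now available and bounded. By parts
(i) and (ii), the indicators $\one_{q_t=q}$, $q\in\cD$, cost $O(1)$ for each $t$. Since
$\|l_0\|_\infty=O(2^m)$, the entries of $b_{l_0}$ cost $O(m)$. The total so far is $O(n\log(2n))$.

\smallskip
\noindent\emph{Step 2: integer matrices.} Let $\K=\Q(c_j:j\in\Z^d)$ and choose a transcendence basis
$\theta=(\theta_1,\dots,\theta_\tau)$. Then $\K$ has a finite basis $\eta_1=1,\eta_2,\dots,\eta_r$ over
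$\Q(\theta)$. We identify $\Q(\theta)$ with the rational function field $\Q(X_1,\dots,X_\tau)$. Let
$\varrho(x)$ be the matrix of multiplication by $x\in\K$ in this basis. The map $\varrho$ is a ring
homomorphism, and $x=\sum_s\eta_s\,\varrho(x)_{s,1}$.

Apply $\varrho$ entrywise to matrices over $\K$. Choose a nonzero $\Delta\in\Z[X]$ such that all the
block matrices $\Delta\varrho(T_q)$, $q\in\cD$, have entries in $\Z[X]$. Put
\[
P_0=\varrho(b_0b_{l_0}^\top),\qquad
P_t=\sum_{q\in\cD}\one_{q_t=q}\,\Delta\varrho(T_q)\quad(1\le t\le n).
\]
These matrices have fixed size, and their entries are integer polynomials with available coefficients.
Lemma~\ref{lem:cascade} gives
\[
\tilde a_n(k)=\Delta(\theta)^{-n}\sum_{s=1}^r\eta_s\,(P_0P_1\cdots P_n)_{(0,s),(0,1)}(\theta).
\]
The right side is a real linear combination, with weights independent of $k$, of the polynomial
coefficients of $P_0\cdots P_n$. It is enough to make these coefficients available.

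\smallskip
\noindent\emph{Step 3: the product tree.} Pad the list with identity matrices to length $2^p$, where
$n+1\le2^p\le2n$, and multiply along a balanced binary tree. The entries of a product of $\ell$
consecutive factors have degree $O(\ell)$ and coefficient $\ell^1$-norm $2^{O(\ell)}$. By
Lemma~\ref{lem:arith}(iii), multiplying two such products costs $O(\ell^{\tau+1})$. The whole tree costs
\[
O\Bigl(\sum_{i=0}^{p-1}2^{p-i}\,2^{i(\tau+1)}\Bigr),
\]
which is $O(n\log(2n))$ for $\tau=0$ and $O(n^{\tau+1})$ for $\tau\ge1$.

\smallskip
\noindent\emph{B-spline masks.} Under \eqref{eq:bspline}, the generating function of $a_n$ is
$\gamma^n\prod_i\bigl((1-z_i^{2^n})/(1-z_i)\bigr)^{r_i}$. Hence
\[
a_n(k)=\gamma^n\prod_{i=1}^d\Biggl(\frac1{(r_i-1)!}\sum_{j=0}^{r_i}(-1)^j\binom{r_i}{j}
\one_{k_i\ge j2^n}\prod_{s=1}^{r_i-1}(k_i-j2^n+s)\Biggr).
\]
Apart from a factor independent of $k$, this requires a bounded number of sign tests and products of
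$O(n)$-digit integers. Lemma~\ref{lem:arith} gives cost $O(n)$.
\end{proof}

\subsection{A potential of linear length}

If the cascade vector has its own coordinates, no integer arithmetic is needed.

\begin{proposition}\label{prop:wide}
For every real mask, $\tilde a_n$ has a potential of size $(N+d,Cn)$, where $C$ depends only on $A$ and
the mask support.
\end{proposition}

\begin{proof}
Let $\Omega$ be a window for $\cD_0$ of size $N$. We use auxiliary coordinates $\zeta\in\R^d$ and
$w\in\R^\Omega$, initially zero, and never change $\xi$. Suppose that $\xi\in k+B$. The moves
\[
\zeta_i\leftarrow\zeta_i+2^r\sigma(\xi_i-\zeta_i-2^r+\tfrac12),\qquad i=1,\dots,d,\quad r=m-1,\dots,0,
\]
produce $\zeta=k$. We continue as follows.
\begin{enumerate}[label=(\alph*)]
\item Set $\zeta\leftarrow A^{-n}(\zeta-k^\circ)$, then $w\leftarrow\xi_2\,b_{\lfloor\zeta\rfloor}$,
then $\zeta\leftarrow\zeta-\lfloor\zeta\rfloor$.
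\item Repeat $n$ times: $\zeta\leftarrow A\zeta$, then $w\leftarrow T_{\lfloor\zeta\rfloor}^\top w$,
then $\zeta\leftarrow\zeta-\lfloor\zeta\rfloor$.
\item Add $b_0^\top w$ to $y$, and reset $\zeta$ and $w$ to zero by an affine map.
\end{enumerate}
By Lemma~\ref{lem:cascade} with $l_t=\lfloor A^{t-n}(k-k^\circ)\rfloor$, this adds $\tilde a_n(k)\xi_2$.
We must implement each instruction in (a) and (b) with bounded length, for inputs in the cells. For
such inputs, at each moment $\zeta$ ranges over a finite set and the state is bounded.

Fix $q\in\Z^d$. For small $\eta>0$, a point $\zeta$ of that finite set satisfies
$\lfloor\zeta\rfloor=q$ exactly when
\[
\Gamma_q(\zeta):=\min_i\min\{\zeta_i-q_i+\eta,\ q_i+1-\eta-\zeta_i\}>0 .
\]
Let $\ell$ be a linear form in the state, with $|\ell|\le K$. For large $H$, the two caps
\[
\ReLU(\min\{\ell+K,H\Gamma_q\}),\qquad\ReLU(\min\{K,H\Gamma_q\})
\]
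equal $(\ell+K)\one_{\lfloor\zeta\rfloor=q}$ and $K\one_{\lfloor\zeta\rfloor=q}$. The second does not
depend on $w$. Two moves, in this order, therefore perform
$w\leftarrow w+\one_{\lfloor\zeta\rfloor=q}\,\ell\,v$ for any fixed $v\in\R^\Omega$. Taking
$\ell=\xi_2$ and $v=b_q$ for each $q\in\Omega$ initializes $w$. By Gaussian elimination, every
$N\times N$ matrix is a product of $O(N^2)$ matrices of the form $I+vu^\top$. Running through
$q\in\cD_0$ thus implements the update of $w$ in (b).

If $l_0\notin\Omega$, then $w$ is zero and remains zero, as it should, whatever happens to $\zeta$.
Otherwise fractional parts are needed only for numbers in $[-C',C')$, with a fixed integer $C'$. For
each coordinate, add $C'$ and then repeat $2C'$ times the operation $t\leftarrow t-\one_{t\ge1}$. On a
finite set, $\one_{t\ge1}$ agrees with the cap $\ReLU(\min\{1,1+(t-1)/\eta\})$ for small $\eta$.

For an arbitrary $\xi\in\R^d$, the resulting program adds some function of $\xi$ to $y$ and clears the
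auxiliary coordinates. Its length is $O(m+n)=O(n)$.
\end{proof}

\section{General compactly supported seeds}\label{sec:seeds}

It remains to decompose the seed, add the contributions of its atoms one after another, and extend the
realization from a cube to the whole space.

\subsection{Finite special-atom decomposition}

We use the max--min representation \cite{Ovch}: every $\CPwL$ function on $\R^d$ with finitely many
pieces is a maximum of finitely many minima of finitely many affine functions.

\begin{lemma}\label{lem:atoms}
Every compactly supported $\CPwL$ function $g:\R^d\to\R$ is a finite sum
$g=\sum_\nu\alpha_\nu h_\nu(\cdot-p_\nu)$ with $\alpha_\nu\in\R$, $p_\nu\in\R^d$, and special atoms
$h_\nu$.
\end{lemma}

\begin{proof}
Take a cube containing $\supp g$ in its interior. Triangulate it so that $g$ is affine on each simplex
and each simplex has $\ell^\infty$-diameter less than $\frac18$. Then $g=\sum_pg(p)\phi_p$, where $p$
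runs over the interior vertices and $\phi_p\ge0$ is the nodal hat function, extended by zero. The
function $\phi_p$ vanishes outside $p+B$.

Taking positive parts in the max--min representation gives $\phi_p=\max_iH_i$ with caps $H_i$. Since
$0\le H_i\le\phi_p$, each $H_i$ vanishes outside $p+B$. Finally,
\[
\max_iH_i=\sum_{I\ne\emptyset}(-1)^{|I|+1}\min_{i\in I}H_i,
\]
and a minimum of caps is a cap.
\end{proof}

\subsection{Realization of lattice expansions}

\begin{theorem}\label{thm:synthesis}
Let $g:\R^d\to\R$ be compactly supported and $\CPwL$. There is a constant $C_g$ such that, for every
$m\ge1$ and every array $a:K_m\to\R$ with a potential of size $(e,L)$,
\[
f:=\sum_{k\in K_m}a(k)\,g(\cdot-k)\in\Ups_{d+e+2,\,C_g(L+m)}(\ReLU;d,1).
\]
The map $\xi\mapsto(\xi,f(\xi))$ is realized on any compact set with the same bounds.
\end{theorem}

\begin{proof}
Choose a cube $[-R,R]^d$ whose interior contains $\supp f$ and the given compact set. For each term in
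Lemma~\ref{lem:atoms}, translate $\xi$ by $-p_\nu$, apply Theorem~\ref{thm:readout} to $\alpha_\nu a$ and
$h_\nu$, and translate back. Each time, take for $X$ the compact set of states reached so far from
$[-R,R]^d\times\{0\}$. The lengths do not depend on $X$. We obtain a program on $\R^{d+1+e}$, of length
$O(L+m)$, that maps $(\xi,0,0)$ to $(\xi,f(\xi),0)$ for every $\xi$ in the cube. Lemma~\ref{lem:program}
turns it into a network of width $d+e+2$.

Precede this network by the coordinatewise clamp $t\mapsto R-\ReLU(2R-\ReLU(t+R))$, which takes two
layers of width $d$. The clamp fixes the cube and sends its complement to the boundary. Since $f$
vanishes on the boundary and outside the cube, the accumulator equals $f(\xi)$ for every $\xi\in\R^d$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cost} and Theorem~\ref{thm:simulation}, the array $\tilde a_n$ has a potential
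with no auxiliary coordinates. Its length is $O(n\log(2n))$, $O(n^{\tau+1})$ or $O(n)$ in the
respective cases. Apply Theorem~\ref{thm:synthesis} to \eqref{eq:expansion}, recalling that $m=C_An$.
The affine map $x\mapsto A^nx+k^\circ$ is absorbed into the first layer. For the map $(x,V^ng(x))$, its
inverse is absorbed into the output layer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Proposition~\ref{prop:wide} and Theorem~\ref{thm:synthesis} give width $d+(N+d)+2$ and depth $O(n)$.

Now let $d=2$ and $A=2I$, and suppose that $V$ preserves $[0,L_1]\times[0,L_2]$. Apply $V$ to a
function with very small support around an interior point $z$ of this rectangle. The summands have
disjoint supports, so $(z+j)/2$ lies in the rectangle whenever $c_j\ne0$. Letting $z$ approach the
corners gives $0\le j_i\le L_i$.

Put $\Omega=\{0,\dots,L_1-1\}\times\{0,\dots,L_2-1\}$. If $2\omega'=\omega+j-q$ with
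$\omega\in\Omega$, $q\in\cD_0=\{0,1\}^2$ and $c_j\ne0$, then $-1\le2\omega_i'\le2L_i-1$. For
$\omega'\in\Z^2$ this means $\omega'\in\Omega$. So $\Omega$ is a window for $\cD_0$, and $N\le L_1L_2$.
\end{proof}

\begin{remark}[One variable]
For a univariate operator $V$, let $\widetilde V$ be the planar operator with dilation
$\operatorname{diag}(A,2)$ and with the same mask placed on the first axis. Extend $g$ to a compactly
supported $\CPwL$ function $\tilde g$ with $\tilde g(x,0)=g(x)$. Then
$V^ng(x)=\widetilde V^n\tilde g(x,0)$. Thus the iterates considered in \cite{refinable} have exact
realizations of width $4$, with depth $O(n\log n)$ for every algebraic mask.
\end{remark}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(i) We show by induction on the depth that, for a network $f$ of width at most $d$, every point $x$
lies in an unbounded path-connected set on which $f$ is constant. This implies (i). It holds for affine
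functions because $d\ge2$.

Pad the first layer to $d$ neurons and write $f=f_1\circ\ReLU\circ\mathcal A$, with $\mathcal A$ affine
and $f_1$ of smaller depth. If $\mathcal A$ is singular, then $f$ is constant on a line through $x$.
Otherwise we may change coordinates so that $\mathcal A=\id$. If $x$ has a nonpositive coordinate,
decreasing that coordinate gives a ray on which $f$ is constant. If not, take the set through $x$
provided by the induction hypothesis for $f_1$. If it stays in the open positive orthant, where
$f=f_1$, we are done. Otherwise, follow a path in it from $x$ to its first point on the boundary of the
orthant, and continue along a ray as before.

(ii) The generating function in the proof of Proposition~\ref{prop:cost} shows that
$a_n(ke_1)\ne0$ for $0\le k<2^n$. The integer translates of $g$ have disjoint supports, so $V^ng$ has at
least $2^n$ affine pieces on the first axis. Along a line, a hidden layer divides each existing piece
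into at most $W+1$ pieces. Hence $(W+1)^L\ge2^n$.

(iii) Fix an input. If all neurons have positive output, the output of the network lies in a fixed
affine image of $\R^d$. Otherwise, take a neuron with output zero in the last layer that has one. The
state of that layer lies in a coordinate hyperplane, of dimension at most $d$, and all later ReLUs act
as the identity. The output therefore lies in an affine subspace of dimension at most $d$ determined
by that neuron. So the range of the network is covered by at most $(d+1)L+1$ affine subspaces of
dimension at most $d$.

On suitable open subsets of $[-1,1]^d$, the function $V^ng$ agrees with the $2^n$ distinct affine
functions $a_n(ke_1)\bigl(\frac18-2^nx_1+k\bigr)$, $0\le k<2^n$. The graph of each must be one of the
covering subspaces. Thus $(d+1)L+1\ge2^n$.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

An exact realization of a refinement iterate does not need a neuron for each entry of the cascade
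vector. For algebraic masks of any size, $d+2$ neurons per layer suffice at a depth within a logarithm
of the worst-case optimum. For all real masks they suffice at polynomial depth.

In the proof of Theorem~\ref{thm:main}, the mask enters only through the cost estimate of
Proposition~\ref{prop:cost}. Theorems~\ref{thm:simulation} and~\ref{thm:synthesis} apply to any
coefficient array. For example, a Boolean gate with two inputs costs $O(1)$ by Lemma~\ref{lem:arith}.
If a circuit with $S$ such gates computes the digits of an integer array $a$ on $K_m$, then
$\sum_ka(k)g(\cdot-k)$ has an exact realization of width $d+2$ and depth $O(S+m)$.

Three questions remain. The first is whether the logarithm can be removed for all algebraic masks at
some width depending only on $d$. The second is whether, at such a width, the exponent of $n$ must
grow with the transcendence degree; we have no superlinear lower bound. The third is whether the scalar
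function $V^ng$ always has polynomial depth at width $d+1$. By Proposition~\ref{prop:lower}(iii), a
construction achieving this could not return its input as ours does.

\end{document}
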